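# One-Step Safety and the Accumulation of Risk in Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system with $n$ states, driven by uncorrelated zero-mean disturbances of known covariance. Suppose that, from every point of a closed set, the worst-case probability of leaving the set in one step is at most $\varepsilon$. This paper asks how likely the state is to be outside the set at a given later time. The worst-case probability is at most $n\varepsilon/(1-\varepsilon)$, and a cube can reach $\min\{1,n\varepsilon\}$. For ellipsoids centered at the origin, the bound drops to $\varepsilon/(1-\varepsilon)$, which is sharp to second order. This determines the radius of the smallest centered worst-case Conditional Value-at-Risk (CVaR) positively invariant ball within a factor $\sqrt{1-\varepsilon}$. Among origin-symmetric convex bodies, only ellipsoids keep the long-run probability at most $\varepsilon$ for every stable system. Finally, if the one-step condition holds on a subset of a sign-symmetric convex body, then for stable systems and small $\varepsilon$ the largest long-run probability of violating that body is $\varepsilon$ times its squared 2-concavity constant, within a factor $2.14/(1-\varepsilon)$.

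## I. Introduction

Invariant sets are useful because a condition on one transition controls the entire future [1]. Under unbounded disturbances, the condition can only hold with some risk. The state then occasionally leaves the set, where the condition says nothing, and the risks taken at different times may add up.

Accordingly, there are two kinds of stochastic invariance. The notion in [2] constrains the next state, whereas that in [3] constrains the state at each future time. Kishida [4] introduced worst-case CVaR positive invariance, which is of the second kind, and worst-case CVaR ultimate boundedness. Both are defined for general sublevel sets. Invariance is then proved for large Euclidean balls by an induction that uses an estimate valid on the whole state space. One-step worst-case CVaR constraints also appear in barrier-function control [5].

The closest general results are in [6]–[8]. They deduce probabilistic invariance from robust invariance against a Chebyshev confidence ellipsoid of the disturbance. They give sufficient conditions, and they incur the dimension factor of the multivariate Chebyshev inequality whatever the shape of the set.

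This paper asks what the base case of the induction in [4] guarantees by itself. The answer depends on the geometry of the set. The main results are a dimension-free bound for centered ellipsoids (Theorem IV.1), a converse among origin-symmetric convex bodies (Theorem IV.5), and a two-sided estimate for all sign-symmetric convex bodies (Theorem V.1). For the unit $\ell_p$ ball in $\mathbb R^n$, $n\ge2$, the table gives the largest factor by which a stable system started in the ball can multiply the one-step risk $\varepsilon$, as $\varepsilon\to0$.

| Ball | In the long run | At the worst time |
|---|---|---|
| $p=1$ | in $(1,\,2.14]$ | in $[n-1,\,n]$ |
| $1<p<2$ | in $(1,\,2.14]$ | bounded in terms of $p$ |
| $p=2$ | $1$ | $1$ |
| $2<p<\infty$, fixed | of order $n^{1-2/p}$ | of order $n^{1-2/p}$ |
| $p=\infty$ | $n$ | $n$ |

As in [4], risk is evaluated at individual times, and the worst case is over all uncorrelated disturbances with the given moments. The upper bounds therefore cover independent disturbances. The lower bounds may use dependent ones unless stated otherwise.

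Section II collects preliminaries. Sections III, IV, and V treat closed sets, ellipsoids, and sign-symmetric sets, respectively. Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. An origin-symmetric convex body $\mathcal S$ is the unit ball of a norm $\|\cdot\|_{\mathcal S}$. The unit $\ell_p$ ball is $\mathcal B_p$. The standard basis vectors are $e_i$, and $J$ is the shift matrix: $Je_i=e_{i+1}$ for $i<n$, and $Je_n=0$. Throughout,
$$\varepsilon\in(0,1),\qquad \eta=\frac{\varepsilon}{1-\varepsilon}.$$

### B. System Model

Consider
$$x_{t+1}=Ax_t+Ew_t,\qquad x_t\in\mathbb R^n, \tag{1}$$
with $E\ne0$ and deterministic $x_0$. Let $\mathcal P_t$ be the set of laws of $(w_0,\dots,w_{t-1})$ with mean zero and covariance $I_t\otimes\Sigma_w$, where $\Sigma_w\succ0$. The system is called stable if $A$ is Schur. Put
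$$L=E\Sigma_w^{1/2},\quad W=LL^\top,\quad H_t=[A^{t-1}L\ \cdots\ L],\quad P_t=H_tH_t^\top .$$
Then $x_t=A^tx_0+H_t\xi$, where the normalized disturbance $\xi$ has mean zero and covariance $I$. The worst-case violation probability is
$$R_t(x,\mathcal S)=\sup_{\mathbb P\in\mathcal P_t}\mathbb P(x_t\notin\mathcal S),\qquad x_0=x .$$

### C. Conditional Value-at-Risk

The CVaR of an integrable loss $Y$ has the representation [9], [10]
$$\mathbb P\text{-CVaR}_\varepsilon[Y]=\max\{\mathbb E[\zeta Y]:0\le\zeta\le1/\varepsilon,\ \mathbb E\zeta=1\}. \tag{2}$$
It is at most $\mathbb EY/\varepsilon$ when $Y\ge0$. If it is nonpositive, then $\mathbb P(Y>0)\le\varepsilon$. Its supremum over $\mathcal P_t$ is written $\overline{\mathrm{CVaR}}_\varepsilon$.

**Definition II.1 (Positive invariance and ultimate bound [4]).** Let $\mathcal D=\{f\le0\}$ with $f$ continuous, and consider
$$\overline{\mathrm{CVaR}}_\varepsilon[f(x_t)]\le0. \tag{3}$$
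The set is *worst-case CVaR positively invariant* at level $\varepsilon$ if (3) holds for all $x_0\in\mathcal D$ and $t\ge1$. It is a *worst-case CVaR ultimate bound* at level $\varepsilon$ if, for each $x_0\in\mathbb R^n$, (3) holds for all large $t$.

For a norm ball, $f$ is the squared norm minus the squared radius unless another function is specified.

**Definition II.2 (One-step safety).** A nonempty closed set $\mathcal D$ is *one-step $\varepsilon$-safe* if $R_1(x,\mathcal D)\le\varepsilon$ for every $x\in\mathcal D$.

One-step safety follows from (3) for $t=1$ and all $x_0\in\mathcal D$, whichever $f$ describes the set. For quadratic $f$, the two conditions are equivalent [11].

### D. Useful Results

To bound $R_t$ from below, one may use any zero-mean law of $\xi$ with covariance $X\preceq I$. Indeed, mix it, with weights $1-\delta$ and $\delta$, with a zero-mean law of covariance $(I-(1-\delta)X)/\delta$, and let $\delta\downarrow0$.

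**Lemma II.3 (Lower bound).** Let $\mathcal S$ be an origin-symmetric convex body. If finitely many vectors satisfy $\sum_jv_jv_j^\top\preceq P_t$, then
$$R_t(0,\mathcal S)\ge\min\Big\{1,\sum_j\|v_j\|_{\mathcal S}^2\Big\}.$$

*Proof.* Assume all $v_j\ne0$. The vectors $u_j=H_t^\dagger v_j$ satisfy $H_tu_j=v_j$ and $\sum_ju_ju_j^\top\preceq I$. For $\tau>1$, put $\theta=\min\{\tau^{-2},(\sum_j\|v_j\|_{\mathcal S}^2)^{-1}\}$. Give mass $\theta\|v_j\|_{\mathcal S}^2/2$ to each of $\pm\tau u_j/\|v_j\|_{\mathcal S}$, and give the remaining mass to $0$. This law has mean zero and covariance at most $I$. Each nonzero atom gives $\|x_t\|_{\mathcal S}=\tau$. Let $\tau\downarrow1$. ∎

The next lemma is a special case of Bollobás's weak-type inequality for the dyadic square function.

**Lemma II.4 (Square-function inequality [12], [13]).** Let $s_1,\dots,s_N$ be independent uniform signs, and let $c_j$ be a function of $s_1,\dots,s_{j-1}$. If $\sum_jc_j^2=\sigma^2$ for a constant $\sigma\ge0$, then for every $b\in\mathbb R$,
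$$\mathbb E\Big|b+\sum_jc_js_j\Big|\ge\frac{\sigma}{K},\qquad K=e^{-1/2}+\int_0^1e^{-z^2/2}\,dz\approx1.4622 .$$

In particular, $K<3/2$ and $K^2<2.14$.

## III. Closed Sets

### A. Consequences of One-Step Safety

The first lemma uses the separation argument that underlies generalized Chebyshev bounds [14].

**Lemma III.1 (Safe disturbances).** Let $\mathcal D$ be one-step $\varepsilon$-safe. For each $x\in\mathcal D$, there is $Q_x\succeq0$ with $\operatorname{Tr}Q_x=1$ such that
$$u^\top Q_xu\le1\quad\Longrightarrow\quad Ax+\eta^{-1/2}Lu\in\mathcal D. \tag{4}$$

*Proof.* Let $U=\{u:Ax+\eta^{-1/2}Lu\notin\mathcal D\}$, which may be assumed nonempty. Suppose that a convex combination $X=\sum_i\pi_iu_iu_i^\top$, with $u_i\in U$, satisfies $X\prec I$. Put $m=\sum_i\pi_iu_i$, so that $mm^\top\preceq X$.

Take $\varepsilon'\in(\varepsilon,1)$ and $\eta'=\varepsilon'/(1-\varepsilon')$. Let $\xi$ equal $\eta^{-1/2}u_i$ with probability $\varepsilon'\pi_i$, and $-\eta^{-1/2}\eta'm$ with probability $1-\varepsilon'$. Its mean is zero. Its covariance is at most $(\eta'/\eta)X$, which is at most $I$ when $\varepsilon'$ is close to $\varepsilon$. The state leaves $\mathcal D$ with probability at least $\varepsilon'$, a contradiction.

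Hence $\operatorname{conv}\{uu^\top:u\in U\}$ is disjoint from the open convex set $\{X\prec I\}$. By separation, some symmetric $Q\ne0$ satisfies $\operatorname{Tr}(QX)\le u^\top Qu$ for all $X\prec I$ and $u\in U$. This forces $Q\succeq0$. After normalizing $\operatorname{Tr}Q=1$, we have $u^\top Qu\ge1$ on $U$. Thus (4) holds when $u^\top Qu<1$, and closedness of $\mathcal D$ covers equality. ∎

The matrix $Q_x$ varies with the state. The next lemma handles this by constructing a random walk that never leaves $\mathcal D$ and whose covariance does not depend on these matrices.

**Lemma III.2 (Confined walk).** Let $\mathcal D$ be one-step $\varepsilon$-safe, $x\in\mathcal D$, and $t\ge1$. Put $\sigma_i=\sqrt{(P_t)_{ii}/\eta}$.

1. If $\|u\|\le1$, then $A^tx+\eta^{-1/2}H_tu\in\mathcal D$.
2. There is a finitely valued zero-mean random vector $m$ such that $A^tx+m\in\mathcal D$ always, and $\mathbb E|b+m_i|\ge\sigma_i/K$ for all $i$ and $b\in\mathbb R$.

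*Proof.* Since $Q_x\preceq I$, part 1 follows by applying (4) to the successive blocks of $u$.

For part 2, let $O_z$ be an orthogonal matrix of eigenvectors of $Q_z$. Every sign vector $s$ satisfies $(O_zs)^\top Q_z(O_zs)=\operatorname{Tr}Q_z=1$. With independent uniform sign vectors $s_k$, define
$$z_0=x,\qquad z_{k+1}=Az_k+\eta^{-1/2}LO_{z_k}s_k .$$
By (4), every $z_k$ lies in $\mathcal D$. Put $m=z_t-A^tx$, and reveal the signs one at a time. The coefficient of the $j$th sign of $s_k$ in $m_i$ is $\eta^{-1/2}(A^{t-1-k}LO_{z_k})_{ij}$, which depends only on earlier signs. By orthogonality, the squares of these coefficients sum to $\sigma_i^2$. Lemma II.4 applies. ∎

### B. Largest Possible Accumulation

**Theorem III.3 (Dimension bound).** If $\mathcal D\subseteq\mathbb R^n$ is one-step $\varepsilon$-safe, then $R_t(x,\mathcal D)\le n\eta$ for all $x\in\mathcal D$ and $t\ge1$. Conversely, there is a stable system for which $\mathcal B_\infty$ is one-step $\varepsilon$-safe and $R_t(0,\mathcal B_\infty)\ge\min\{1,n\varepsilon\}$ for all $t\ge n$.

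*Proof.* Given Lemma III.2(1), the upper bound follows the argument of [6], [7]. Let $\Pi$ project orthogonally onto the row space of $H_t$. Then $x_t\in\mathcal D$ whenever $\|\Pi\xi\|^2\le1/\eta$. Since $\mathbb E\|\Pi\xi\|^2\le n$, Markov's inequality gives the bound.

For the converse, take $A=J$, $E=e_1$, and $\Sigma_w=\varepsilon$. A state in the cube exits only if $|w_0|>1$, which has probability at most $\varepsilon$. For $t\ge n$, we have $P_t=\varepsilon I$. Apply Lemma II.3 to the vectors $\sqrt\varepsilon\,e_i$. ∎

**Remark III.4.** Assuming the one-step CVaR inequality does not improve the factor $n$. Take $A=aJ$ with $0<a<1$, and describe the cube by the convex function
$$f(z)=\max\Big\{z_1^2-1,\ \max_{i\ge2}\frac{z_i^2-1}{1-a^2}\Big\}.$$
From any point of the cube, the next value of $f$ is $w_0^2-1$, so (3) holds for $t=1$. The lower bound tends to $\min\{1,n\varepsilon\}$ as $a\uparrow1$.

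## IV. Ellipsoids

### A. Positive Invariance and Ultimate Boundedness

A linear change of coordinates turns an ellipsoid centered at the origin into $\mathcal D_r=\{x:\|x\|\le r\}$, $r>0$. Define
$$\lambda(\mu)=\Big\|A^\top\Big(I+\frac W\mu\Big)A\Big\|,\qquad \rho^2=\inf_{\mu>0:\ \lambda(\mu)<1}\frac{\mu+\operatorname{Tr}W}{1-\lambda(\mu)} . \tag{5}$$
The number $\rho$ is finite exactly when $\|A\|<1$.

**Theorem IV.1 (One step and all steps).**

1. If $\varepsilon r^2\ge\rho^2$, then $\mathcal D_r$ is worst-case CVaR positively invariant at level $\varepsilon$.
2. If $\mathcal D_r$ is one-step $\varepsilon$-safe, then $\eta r^2\ge\rho^2$, and $\operatorname{Tr}P_t\le\varepsilon r^2$ for all $t$.

*Proof.* For a vector $y$ and a matrix $N$, let
$$G(y,N)=\max_{\|m\|=1}\|ym^\top+N\|_F^2=\|y\|^2+2\|N^\top y\|+\|N\|_F^2 .$$

*Part 1.* Every density in (2) satisfies $\mathbb E\zeta^2\le1/\varepsilon$. Expanding $\|A^tx_0+H_t\xi\|^2$ and applying Cauchy–Schwarz to the cross term gives
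$$\overline{\mathrm{CVaR}}_\varepsilon[\|x_t\|^2]\le G(A^tx_0,H_t/\sqrt\varepsilon). \tag{6}$$

We claim that, for all $y$, $N$, and $\mu>0$,
$$G\big(Ay,[AN\ \ L/\sqrt\varepsilon]\big)\le\lambda(\mu)\,G(y,N)+\frac{\mu+\operatorname{Tr}W}{\varepsilon}. \tag{7}$$
Split a maximizing unit vector on the left as $(m_1,m_2)$, and put $Z=[ym_1^\top+N\ \ \ ym_2^\top]$. Then
$$\|Z\|_F^2=\|y\|^2+2y^\top Nm_1+\|N\|_F^2\le G(y,N).$$
The left side of (7) equals
$$\|AZ\|_F^2+\frac{2}{\sqrt\varepsilon}m_2^\top L^\top Ay+\frac{\operatorname{Tr}W}{\varepsilon}.$$
Its middle term is at most
$$\frac\mu\varepsilon+\frac{\|m_2\|^2\|L^\top Ay\|^2}{\mu}\le\frac\mu\varepsilon+\frac{\|L^\top AZ\|_F^2}{\mu}.$$
Since $\|AZ\|_F^2+\|L^\top AZ\|_F^2/\mu\le\lambda(\mu)\|Z\|_F^2$, the claim follows.

When $\lambda=\lambda(\mu)<1$, iterating (7) from $G(x_0,0)=\|x_0\|^2$ and using (6) yields
$$\overline{\mathrm{CVaR}}_\varepsilon[\|x_t\|^2]\le\lambda^t\|x_0\|^2+(1-\lambda^t)\frac{\mu+\operatorname{Tr}W}{\varepsilon(1-\lambda)} .$$
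The right side is a convex combination. Taking the infimum over $\mu$ bounds the left side by $\max\{\|x_0\|^2,\rho^2/\varepsilon\}$.

*Part 2.* By scaling, assume $r=1$. Fix $x\in\mathcal D_1$, and put $y=Ax$ and $N=L/\sqrt\eta$. By (4),
$$u^\top Q_xu\le\tau^2\quad\Longrightarrow\quad\|\tau y+Nu\|^2\le\tau^2,$$
where the case $\tau=0$ follows by a limit. For a unit vector $m$, the symmetric matrix $Q_x-mm^\top$ has trace zero. It therefore has zero diagonal in some orthonormal basis $(o_i)$. Consequently,
$$\|ym^\top+N\|_F^2=\sum_i\|(m^\top o_i)y+No_i\|^2\le\sum_i(m^\top o_i)^2=1 .$$
Maximizing over $m$ gives
$$\|Ax\|^2+\frac{2\|L^\top Ax\|}{\sqrt\eta}+\frac{\operatorname{Tr}W}{\eta}\le1\qquad(\|x\|\le1). \tag{8}$$

If $L^\top A=0$, then $\lambda(\mu)=\|A\|^2$, and (8) gives $\rho^2\le\eta$ on letting $\mu\downarrow0$. Otherwise,
$$h(\mu)=\frac\mu\eta+\lambda(\mu)=\frac\mu\eta+\max_{\|x\|=1}\Big(\|Ax\|^2+\frac{\|L^\top Ax\|^2}{\mu}\Big)$$
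tends to infinity at both ends of $(0,\infty)$, so it has a minimizer $\mu$. By Danskin's theorem, its right and left derivatives there are the maximum and minimum of $1/\eta-\|L^\top Ax\|^2/\mu^2$ over the maximizing vectors $x$. These vectors form the unit sphere of an eigenspace, on which an even continuous function has an interval as its range. Hence some maximizer satisfies $\|L^\top Ax\|=\mu/\sqrt\eta$. For this vector, (8) reads
$$\lambda(\mu)+\frac{\mu+\operatorname{Tr}W}{\eta}\le1 .$$
Thus $\rho^2\le\eta$, and in particular $\|A\|<1$.

For the trace bound, choose $x\in\mathcal D_1$ with $\|y\|=\|A\|$, and let $\tau>1$. For each nonzero column $l_i$ of $L$, consider the two roots $z$ of $\|y+zl_i\|^2=\tau$. The zero-mean law on these roots has variance $(\tau-\|y\|^2)/\|l_i\|^2$. Let $\xi=ze_i$, with $z$ drawn from this law, with probability
$$\|l_i\|^2\min\Big\{\frac1{\tau-\|y\|^2},\frac1{\operatorname{Tr}W}\Big\},$$
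and let $\xi=0$ otherwise. Its covariance is at most $I$, so $\varepsilon\ge\min\{1,\operatorname{Tr}W/(\tau-\|A\|^2)\}$. Letting $\tau\downarrow1$ gives
$$\operatorname{Tr}P_t\le\frac{\operatorname{Tr}W}{1-\|A\|^2}\le\varepsilon .\qquad∎$$

**Corollary IV.2 (Dimension-free guarantees).** Let $\mathcal D_r$ be one-step $\varepsilon$-safe.

1. If $\varepsilon<1/2$, then $\mathcal D_r$ is worst-case CVaR positively invariant at level $\varepsilon/(1-\varepsilon)$.
2. For every $x$, $\limsup_tR_t(x,\mathcal D_r)\le\varepsilon$. Every larger concentric ball is a worst-case CVaR ultimate bound at level $\varepsilon$.

Moreover, for any system with $\|A\|<1$, the infimum $r_*$ of the radii for which $\mathcal D_r$ is worst-case CVaR positively invariant at level $\varepsilon$ satisfies
$$\sqrt{1-\varepsilon}\,\frac{\rho}{\sqrt\varepsilon}\le r_*\le\frac{\rho}{\sqrt\varepsilon}.$$

*Proof.* For the first claim, use Theorem IV.1(2), and then Theorem IV.1(1) at level $\eta<1$. The second follows from $\mathbb E\|x_t\|^2\le\|A^tx_0\|^2+\varepsilon r^2$. The last follows from both parts of the theorem, because positive invariance implies one-step safety. ∎

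**Remark IV.3 (Earlier radii).** Let $0<a=\|A\|<1$. The radius in [4] is $\sqrt{\operatorname{Tr}W/\varepsilon}/(1-a)$. The choice $\mu=a\|W\|/(1-a)$ gives $\lambda(\mu)\le a$, so $\rho/\sqrt\varepsilon$ is never larger. The robust condition of [6]–[8] requires $Ax+\sqrt{n/\varepsilon}\,Lu\in\mathcal D_r$ for all $x\in\mathcal D_r$ and $\|u\|\le1$.

For $A=(1-1/n)I$ and $W=I$, both conditions require $r\ge n^{3/2}/\sqrt\varepsilon$. Taking $\mu=n$ in (5) certifies $r=\sqrt2\,n/\sqrt\varepsilon$. For the closed-loop example of [4], with
$$A=\begin{bmatrix}0.5&0.1\\-0.35&0.4\end{bmatrix},\qquad W=\operatorname{diag}(1.5,\,0.1875),\qquad\varepsilon=0.3,$$
taking $\mu=1.8$ reduces the radius from $6.54$ to $5.42$.

### B. Sharpness of the Level

The level in Corollary IV.2(1) is $\varepsilon+\varepsilon^2+O(\varepsilon^3)$. Its second term cannot be reduced. In particular, the case $t=1$ of (3) does not imply positive invariance at the same level.

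**Proposition IV.4 (Second-order loss).** Fix $\theta\in(0,1)$. For all sufficiently small $\varepsilon$, there is a stable planar system such that (3) holds for $t=1$ throughout $\mathcal D_1$, but $R_2(x,\mathcal D_1)\ge\varepsilon+\theta\varepsilon^2$ for some $x\in\mathcal D_1$.

*Proof.* Fix $a\in(0,1)$ with $1-\theta>a^2(1+\theta)$, and put $b=\sqrt{1-a^2}$. Take
$$A=a\begin{bmatrix}\sqrt\varepsilon&0\\0&1\end{bmatrix}\begin{bmatrix}-a&b\\b&a\end{bmatrix},\qquad E=be_1,\qquad\Sigma_w=\varepsilon .$$
If $\|x_0\|\le1$, then $y=Ax_0$ satisfies $y_1^2/\varepsilon+y_2^2\le a^2$. Hence
$$\overline{\mathrm{CVaR}}_\varepsilon[\|x_1\|^2]\le y_2^2+\frac{y_1^2+b^2\varepsilon}{\varepsilon}\le1 .$$

Now start at $x_0=(b,a)^\top$, and write $v=1-w_0$. Direct calculation gives
$$\Delta:=\frac{\|x_2\|^2-1}{b^2}=(w_1+a^2\sqrt\varepsilon\,v)^2-1+a^2(w_0^2-1)-a^4v^2 .$$
Put
$$\pi=\varepsilon+\theta\varepsilon^2,\quad\gamma=\sqrt{\varepsilon/\pi},\quad\kappa=\sqrt{1-\pi},\quad s=\sqrt\varepsilon/a^2,\quad c=\sqrt{1-s^2}.$$
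On an event $\Omega$ of probability $\pi$, let $(w_0,w_1)=\gamma\kappa(c,s)+\gamma z(-s,c)$, where $z$ has conditional mean zero and variance one. Off $\Omega$, let $(w_0,w_1)=-\gamma\pi(c,s)/\kappa$. This law has mean zero and covariance $\varepsilon I$. Conditionally on $\Omega$, we have $\mathbb Ev=O(\varepsilon)$ and
$$\begin{aligned}
\mathbb Ew_1^2&=1-\theta\varepsilon+O(\varepsilon^2),&\mathbb Ew_0^2&=1-(1+\theta)\varepsilon+O(\varepsilon^2),\\
\mathbb E[vw_1]&=s+O(\varepsilon^{3/2}),&\mathbb Ev^2&=s^2+O(\varepsilon^2).
\end{aligned}$$
Therefore
$$\mathbb E[\Delta\mid\Omega]=\big(1-\theta-a^2(1+\theta)\big)\varepsilon+O(\varepsilon^2)>0$$
for small $\varepsilon$.

On $\Omega$, write $\Delta=\mathbb E[\Delta\mid\Omega]+\alpha(z^2-1)+\beta z$. Here $\alpha>0$, because $x_2$ is a nonconstant affine function of $z$. The roots of $\alpha(z^2-1)+\beta z$ have product $-1$, so they support a law with mean zero and variance one. With this law, $\Delta>0$ throughout $\Omega$. ∎

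### C. Characterization of Ellipsoids

By Corollary IV.2(2), centered ellipsoids accumulate no risk in the long run. No other origin-symmetric convex body has this property.

**Theorem IV.5 (Only ellipsoids avoid accumulation).** Let $\mathcal S\subset\mathbb R^n$ be an origin-symmetric convex body that is not an ellipsoid. There are $c>1$, a matrix $A$ with $A^2=0$, and a column $E$ with the following property. For every $\varepsilon$, if $\Sigma_w=\varepsilon$, then $\mathcal S$ is one-step $\varepsilon$-safe and
$$R_t(0,\mathcal S)\ge\min\{1,c\varepsilon\}\qquad(t\ge2).$$

*Proof.* Put $F=\|\cdot\|_{\mathcal S}^2$. By the Jordan–von Neumann theorem [15], there is a plane on which $F$ is not a quadratic form. We first find a quadratic form $q$ on this plane, and points $x,z$ in it, such that
$$F(x)=q(x)=1,\qquad F\le q\text{ near }x,\qquad F(z)>q(z). \tag{9}$$

Choose coordinates in the plane, and evaluate functions at $(\cos(\theta/2),\sin(\theta/2))$. Quadratic forms become the trigonometric polynomials of degree at most one. Let $q_0$ be the best uniform approximation to $F$ among them. By Chebyshev's alternation theorem, $F-q_0$ takes the values $\delta,-\delta,\delta,-\delta$ at four successive angles $\theta_1,\dots,\theta_4$ in one period, where $\delta=\max|F-q_0|>0$.

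Choose a small trigonometric polynomial $h$ of degree one that vanishes at $\theta_2$ and $\theta_4$, is negative between them, and is positive at $\theta_1$. The maximum $\beta$ of $F-q_0+h$ on $[\theta_2,\theta_4]$ is attained in the interior, and $\beta<\delta$. Thus $q=q_0-h+\beta$ satisfies (9), with $x$ a normalized maximizer and $z$ the point at $\theta_1$.

Next, write $z=bx+a$, where $a$ is orthogonal to $x$ for the bilinear form of $q$. Put $k=q(a)$, so that $q(z)=b^2+k$. Choose $\varphi\in\mathbb R^n$ with $\varphi^\top x=1$ and $|\varphi^\top v|\le\|v\|_{\mathcal S}$ for all $v$. For small $|\tau|$,
$$(1+\tau\varphi^\top a)^2\le F(x+\tau a)\le1+k\tau^2 .$$
Hence $\varphi^\top a=0$. For small $\tau>0$, define
$$A=\tau a\varphi^\top,\qquad E=\sqrt{1-k\tau^2}\,x .$$
Then $A^2=0$, and (9) gives $F(E\pm\tau a)\le q(E\pm\tau a)=1$. By symmetry and convexity, $Av+Ew\in\mathcal S$ whenever $v\in\mathcal S$ and $|w|\le1$. Chebyshev's inequality gives one-step safety.

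For $t\ge2$,
$$P_t=\varepsilon(1-k\tau^2)(xx^\top+\tau^2aa^\top)=\varepsilon\,\frac{1-k\tau^2}{1+b^2\tau^2}\big(yy^\top+\tau^2zz^\top\big),$$
where $y=x-\tau^2ba$. Since $F(y)\ge(\varphi^\top y)^2=1$, Lemma II.3 gives the claim with
$$c=\frac{(1-k\tau^2)(1+\tau^2F(z))}{1+b^2\tau^2}=1+\big(F(z)-q(z)\big)\tau^2+O(\tau^4).$$
This exceeds one for small $\tau$. ∎

## V. Sign-Symmetric Sets

### A. Ultimate Boundedness

In applications, a constraint set $\mathcal S$ is given, and safety is verified on some subset $\mathcal D$. We now determine what such a verification guarantees when $\mathcal S$ is a *sign-symmetric* convex body, meaning that it is invariant under changes of sign of individual coordinates. Its norm is then monotone in the absolute values of the coordinates.

Let $M(\mathcal S)$ be the least number such that, for all finite families of vectors,
$$\sum_j\|v_j\|_{\mathcal S}^2\le M(\mathcal S)\Big\|\Big(\sum_jv_j^2\Big)^{1/2}\Big\|_{\mathcal S}^2, \tag{10}$$
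where powers of vectors are taken coordinatewise. This is the square of the 2-concavity constant [16]. The inequalities of Minkowski and Hölder give
$$M(\mathcal B_p)=n^{\max\{0,\,1-2/p\}}.$$
Approximation by finitely valued random vectors turns (10) into
$$\mathbb E\|Z\|_{\mathcal S}^2\le M(\mathcal S)\big\|(\mathbb EZ^2)^{1/2}\big\|_{\mathcal S}^2 . \tag{11}$$

**Theorem V.1 (Long-run accumulation and 2-concavity).** Let $\mathcal S\subset\mathbb R^n$ be a sign-symmetric convex body.

1. If $A$ is Schur and $\mathcal S$ contains a one-step $\varepsilon$-safe set, then for every $x_0$,
$$\limsup_{t\to\infty}\ \sup_{\mathbb P\in\mathcal P_t}\mathbb E\|x_t\|_{\mathcal S}^2\le K^2M(\mathcal S)\,\eta .$$
Consequently, $\limsup_tR_t(x_0,\mathcal S)\le2.14\,M(\mathcal S)\eta$, and $\mathcal S$ is a worst-case CVaR ultimate bound at every level in $(K^2M(\mathcal S)\eta,1)$.
2. For every $\delta<\min\{1,M(\mathcal S)\varepsilon\}$, there is a stable system with scalar disturbance such that $\mathcal S$ contains a one-step $\varepsilon$-safe box and $R_t(0,\mathcal S)>\delta$ for all $t\ge n$.

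*Proof.* For part 1, choose $x$ in the safe set, and let $z=A^tx+m$ be given by Lemma III.2(2). Then $z\in\mathcal S$ always, and $\sigma_i\le K\,\mathbb E|z_i|$. Monotonicity and convexity of the norm give
$$\|\sigma\|_{\mathcal S}\le K\,\mathbb E\|z\|_{\mathcal S}\le K .$$
For every law in $\mathcal P_t$, the coordinates of $H_t\xi$ have second moments $\eta\sigma_i^2$. By (11),
$$\big(\mathbb E\|x_t\|_{\mathcal S}^2\big)^{1/2}\le\|A^tx_0\|_{\mathcal S}+K\sqrt{M(\mathcal S)\eta}.$$
The first term tends to zero. The consequences follow from Markov's inequality and (2).

For part 2, choose vectors $v_j$ such that $d=(\sum_jv_j^2)^{1/2}$ has $\|d\|_{\mathcal S}=1$ and $\varepsilon\sum_j\|v_j\|_{\mathcal S}^2>\delta$. After a small perturbation, all $d_i$ are positive. The box $\prod_i[-d_i,d_i]$ lies in $\mathcal S$. Take
$$A=\operatorname{diag}(d)\,J\operatorname{diag}(d)^{-1},\qquad E=d_1e_1,\qquad\Sigma_w=\varepsilon .$$
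As in Theorem III.3, the box is one-step $\varepsilon$-safe, and $P_t=\varepsilon\operatorname{diag}(d)^2$ for $t\ge n$.

Consider the vectors $\sqrt{\varepsilon2^{-n}}\operatorname{diag}(s)v_j$, over all $j$ and $s\in\{-1,1\}^n$. Their outer products sum to $P_t$, and their squared norms sum to $\varepsilon\sum_j\|v_j\|_{\mathcal S}^2$. Lemma II.3 completes the proof. ∎

**Remark V.2.** The constant $K^2<2.14$ cannot be replaced by a number below $2$. In the plane, $M(\mathcal B_1)=1$, while $\mathcal B_1$ is a square, to which the example in Theorem III.3 applies.

### B. Positive Invariance

At finite times, the nominal state may still be close to the boundary. For fixed $1<p<\infty$, this does not change the order of the accumulation on $\mathcal B_p$. For $p=1$, it raises the order from constant to linear in $n$.

**Theorem V.3 ($\ell_p$ balls at all times).** Let $n\ge2$.

1. For $1<p<\infty$, there is $C_p$, depending only on $p$, such that one-step $\varepsilon$-safety of $\mathcal B_p$ implies
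$$R_t(x,\mathcal B_p)\le C_p\,n^{\max\{0,\,1-2/p\}}\,\eta\qquad(x\in\mathcal B_p,\ t\ge1).$$
2. For $2<p<\infty$, there is a stable system for which $\mathcal B_p$ is one-step $\varepsilon$-safe and $R_t(0,\mathcal B_p)\ge\min\{1,n^{1-2/p}\varepsilon/3\}$ for all $t\ge n$.
3. For every $\delta<1-(1+\varepsilon)^{-(n-1)}$, there is a stable system for which $\mathcal B_1$ is one-step $\varepsilon$-safe and $R_{n-1}(e_n,\mathcal B_1)>\delta$. Independent, identically distributed disturbances suffice here.

*Proof. Part 1.* Define $\psi(b,z)=z^2(|b|+|z|)^{p-2}$, with $\psi(0,0)=0$. There are $c,C>0$, depending only on $p$, such that
$$c\,\psi(b,z)\le|b+z|^p-|b|^p-p\operatorname{sgn}(b)|b|^{p-1}z\le C\,\psi(b,z). \tag{12}$$
The case $b=0$ is immediate, and the others reduce to $b=1$. In that case, the ratio of the middle term to $\psi$ is positive and continuous for $z\ne0$, with finite positive limits at zero and infinity. Also, $\psi(b,z)/|z|$ increases with $|z|$, and
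$$\psi(b,\zeta z)\le(\zeta^2+|\zeta|^p)\,\psi(b,z). \tag{13}$$

Put $y=A^tx$ and $s=1-\|y\|_p^p$, and let $g$ be the gradient of $\|\cdot\|_p^p$ at $y$. Take $m$ and $\sigma$ from Lemma III.2, and put $\tau_i=\sigma_i/3$. Then $\mathbb E|m_i|\ge2\tau_i$. When $\tau_i>0$, the monotonicity just noted gives
$$\mathbb E\,\psi(y_i,m_i)\ge\psi(y_i,\tau_i)\,\frac{\mathbb E|m_i|-\tau_i}{\tau_i}\ge\psi(y_i,\tau_i).$$
Since $\|y+m\|_p\le1$ and $\mathbb Em=0$, (12) yields $c\sum_i\psi(y_i,\tau_i)\le s$. In particular $s>0$, because $P_t\ne0$. The weights $\omega_i=c\,\psi(y_i,\tau_i)/s$ thus sum to at most one. Moreover, Lemma III.2(1) and convexity give $g^\top P_tg\le\eta s^2$.

Now fix a law in $\mathcal P_t$. Put $Z=x_t-y$ and $\zeta_i=Z_i/\tau_i$, with $\zeta_i=0$ when $\tau_i=0$. Then $\mathbb E\zeta_i^2\le9\eta$. By (12) and (13), the event $\|x_t\|_p>1$ implies at least one of
$$g^\top Z>\frac s3,\qquad\sum_i\omega_i\zeta_i^2>\frac c{3C},\qquad\sum_i\omega_i|\zeta_i|^p>\frac c{3C}.$$
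The first two events have probabilities at most $9\eta$ and $27C\eta/c$. For the third, apply (11) to the vector $(\omega_i^{1/p}\zeta_i)_i$:
$$\mathbb E\Big(\sum_i\omega_i|\zeta_i|^p\Big)^{2/p}\le9\eta\,M(\mathcal B_p).$$
Its probability is therefore at most $9(3C/c)^{2/p}M(\mathcal B_p)\eta$. Adding the three bounds proves the claim.

*Part 2.* Take $A=aJ$, $E=be_1$, and $\Sigma_w=\varepsilon$, where $a=(1-1/n)^{1/p}$ and $b=n^{-1/p}$. If $\|x\|_p\le1$ and $|w|\le1$, then $\|Ax+Ew\|_p^p\le a^p+b^p=1$. Thus the ball is one-step $\varepsilon$-safe. Apply Lemma II.3 to the vectors $\sqrt\varepsilon\,ba^{i-1}e_i$, using $a^{2(i-1)}\ge(1-1/n)^{n-1}\ge1/3$.

*Part 3.* First take $A=A_0$, where
$$A_0e_i=\tfrac12e_{\min\{i+1,n\}}+\tfrac14(e_1+e_n),\qquad E=\tfrac14(e_1-e_n),\qquad\Sigma_w=\varepsilon .$$
Each $A_0e_i\pm E$ is a probability vector. Hence $A_0x+Ew\in\mathcal B_1$ for $x\in\mathcal B_1$ and $|w|\le1$, which gives one-step safety.

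Starting from $e_n$, the coordinates of the state always sum to one. At time $n-1$, coordinate $j\le n-1$ equals $2^{-j-1}(1+w_{n-1-j})$. If any of these disturbances is below $-1$, then a coordinate is negative and the state is outside $\mathcal B_1$.

For $\tau>1$, let the disturbances independently equal $-\tau$ with probability $\varepsilon/(\tau^2+\varepsilon)$, and $\varepsilon/\tau$ otherwise. They have mean zero and variance $\varepsilon$. The violation probability exceeds $\delta$ when $\tau$ is close to one.

Finally, replace $A_0$ by $aA_0$, with $a<1$ close to one. This matrix is Schur, and one-step safety is preserved. The finitely many strict violations persist by continuity. ∎

## VI. Conclusion

For linear systems with uncorrelated disturbances of known moments, a one-step risk bound on a closed set controls the violation probability at every later time. The loss depends on the shape of the set. It is at most $1/(1-\varepsilon)$ for centered ellipsoids, while for boxes and small $\varepsilon$ it can reach the dimension. For stable systems and sign-symmetric convex constraints, the worst long-run loss is governed by the 2-concavity constant. A matching description for convex bodies without sign symmetry remains open.
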